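# Tight Spare-Server Bounds for Prediction-Assisted Online GPU Mapping with Divisible Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schedulers for distributed deep learning often admit jobs by counting free GPUs and only afterwards map them to servers. Fragmentation then makes jobs wait or run across too many servers. The analysis of the A-SRPT scheduler by Luo, Liu, Lee and Shroff charges every job for its worst placement. This paper determines how far the mapping step can be improved when it also uses duration predictions. Suppose that, over $T\ge M$ time slots, the admitted jobs never need more GPUs than $M$ servers contain. Suppose also that demands are divisible, such as 1, 2, 4 or a multiple of 8 on 8-GPU servers. With exact predictions, $\Theta(\min\{M,\sqrt{M\log T}\})$ spare servers are necessary and sufficient to start every job on admission, on the fewest possible servers, without migration. With total prediction error $\epsilon$ and waits of up to $\Delta$ slots, where $T\ge M(\Delta+1)^2$, the answer is $\Theta(\min\{M,\sqrt{M\log T}+\epsilon/(\Delta+1)\})$. Our algorithm is deterministic, and our lower bounds hold for randomized algorithms. For arbitrary demands and exact predictions, $1.7M+O(\sqrt{M\log T})$ servers suffice whenever $M$ would suffice with migration.

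## I. Introduction

A distributed deep learning (DDL) job holds its GPUs for a long time and is expensive to move. Its speed also depends on where those GPUs are, since links within a server are much faster than links between servers. A cluster scheduler must therefore choose both a starting time and a placement for each job.

The A-SRPT algorithm of Luo et al. [1] separates these choices. It orders jobs on a virtual single machine using predicted durations, admits a job when enough GPUs are free, and then selects servers. The selection does not look at when the jobs already on those servers will finish. Even with exact predictions, the proved competitive ratio is quadratic in $\rho$, the largest slowdown that a placement can cause.

Can a better mapping step make the cluster behave like the pool of interchangeable GPUs that the admission step assumes? We measure the cost of doing so by the number of spare servers it takes. There are three difficulties.

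*1)* A job's finishing time may be known when it is placed, but those of its future neighbors are not. Keeping many servers open for well-matched neighbors wastes GPUs now. Filling servers quickly wastes GPUs later, when only some of their jobs have finished.

*2)* A communication-heavy job may be admitted at any moment. Fragmentation must therefore be small in every slot, and a bound on its time average is not enough.

*3)* Predictions contain errors, and A-SRPT lets jobs wait for a better placement. A lower bound should allow such waiting, and an upper bound should tolerate errors.

Our contributions are as follows.

- We give a deterministic mapping algorithm, Quota-Tree, which groups jobs by predicted finishing time at a resolution that adapts to the workload. For divisible demands, exact predictions, a pool of $M$ servers and $T$ slots, it needs $O(\min\{M,\sqrt{M\log T}\})$ spare servers when combined with a simple fallback, and it delays no job. Total error $\epsilon$ adds $O(\epsilon/(\Delta+1))$ servers if jobs may wait $\Delta$ slots (Theorem 1).

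- We prove matching lower bounds for randomized algorithms when $T\ge M(\Delta+1)^2$. Without waiting, we determine the optimal order for every $T\ge2$ (Theorem 3 and Corollary 1). The hard instances contain only single-GPU and single-server jobs, and need no spare server offline. In particular, for divisible demands and no waiting, exact predictions reduce the overhead to $o(M)$ if and only if $\log T=o(M)$.

- For arbitrary demands, exact predictions and $\log T=o(M)$, we come within a factor $1.7+o(1)$ of the number $M$ of servers needed with free migration (Theorem 2). Without departure times, the corresponding bin packing problem has a deterministic lower bound of $8/3$ [6].

## II. Background and Related Work

**1) Online DDL Job Scheduling:** A-SRPT [1] builds on the single-machine relaxation of Chekuri et al. [2]. With known durations and unlimited computation, the framework of Bienkowski et al. [3] gives ratio 3 for total completion time by running jobs in batches. Our task is to reproduce a given schedule, which preserves flow times and deadlines as well. Other work repairs fragmentation by migrating jobs [4], which the model of [1] excludes.

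**2) Dynamic Bin Packing:** Coffman et al. [5] introduced the problem of minimizing the peak number of bins when items arrive and depart. With unknown departure times, its deterministic asymptotic ratio lies between $8/3$ [6] and $2.788$ [5].

Known departure times have mainly been studied for total bin usage time [7], [8]. The closest result is due to Buchbinder et al. [9]. For equal item sizes and known average load, they use $\mathrm{OPT}_{\rm avg}+O(\sqrt{\mathrm{OPT}_{\rm avg}\log\mu})$ bins on average over time. Here $\mathrm{OPT}_{\rm avg}$ is the optimal average, and $\mu$ is the ratio of the longest to the shortest duration. That guarantee does not control the peak. Their lower bound of $\Omega(\sqrt{\mathrm{OPT}_{\rm avg}\log\mu})$ is stated for the whole average cost, so it forces no excess once $\mathrm{OPT}_{\rm avg}\gg\log\mu$. Our lower bound is on the excess at the peak, and it holds even for $\mu\le2$.

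For contiguous storage allocation, known durations were studied in [10], [11]. Buchsbaum et al. [12] showed that the offline gap to the load is sublinear for small items and can be of nearly square-root order.

**3) Sources of Our Techniques:** A dyadic tree with a quota at each node underlies the q-digest quantile summary [13]. Grouping items by departure time appears in [7]. Lemma 1 is a known property of divisible sizes [14], and Theorem 2 uses the Harmonic weights of Lee and Lee [15]. A single stage of our lower bound resembles the square-root trade-off in online sorting [16]. Our construction makes the losses of logarithmically many stages fall in the same slot.

## III. System Model

Each server has $g\ge2$ GPUs, and time is slotted. We write $[X]=\{1,\dots,X\}$. All hidden constants are absolute, so they do not depend on $g$.

### A. Pooled Schedules

Job $i$ has a demand of $g_i$ GPUs, an admission slot $t_i$ and an integer duration $p_i\ge1$. It is *active* in slots $t_i,\dots,t_i+p_i-1$, which all lie in $[T]$. The jobs form a *pooled schedule* of capacity $M$ if

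$$\sum_{i\text{ active in }t}g_i\le Mg\qquad\text{for all }t\in[T].\tag{1}$$

Any policy that admits jobs by counting free GPUs in a pool of size $Mg$ satisfies (1).

### B. Consolidated Placements

A placement of job $i$ is *consolidated* if it consists of $\lfloor g_i/g\rfloor$ whole servers and $g_i\bmod g$ GPUs on one further server. We call the latter part, if nonempty, the job's *piece*.

This is the placement on which [1] computes its estimate $\tilde\alpha_i^{\min}$ of the best per-iteration time, and $p_i$ is the duration on it. In the model of [1], splitting a data-parallel job of demand $g$ multiplies its AllReduce time by at least the ratio of intra-server to inter-server bandwidth.

Demands are *divisible* if every piece size divides $g$ and, of any two piece sizes, one divides the other.

### C. The Online GPU Mapping Problem

A *mapper* knows $M,T,g$, an error budget $\epsilon\ge0$ and an integer $\Delta\ge0$. The pooled schedule is fixed in advance and revealed online. At the start of slot $t$, the mapper sees every job with $t_i=t$, together with $g_i$ and a prediction $\tilde p_i\in[T]$. It learns $p_i$ when the job finishes. The predictions satisfy

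$$\sum_i|p_i-\tilde p_i|\le\epsilon .$$

This is the total error of [1], measured in slots.

The mapper must start job $i$ in one of the slots $t_i,\dots,t_i+\Delta$ on a consolidated placement. The job then keeps its GPUs for $p_i$ slots. A server is *busy* while it hosts a running job. The mapper's *excess* is the peak number of busy servers minus $M$. Idle servers are interchangeable, so this is the number of spare servers required.

Let $H(M,T,\epsilon,\Delta)$ be the least worst-case expected excess of a randomized mapper on divisible demands. Our bounds use the function

$$\Phi(M,T)=\min\Big\{M,\;T,\;\sqrt{M\log_2\big(2+T/\sqrt M\big)}\Big\}.$$

## IV. Prediction-Assisted Online GPU Mapping Algorithm

### A. Basic Idea

Suppose we group pieces by finishing time and pack each group separately. A group whose jobs are all running wastes less than one server. A group whose jobs have partly finished may waste nearly all of its servers.

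We therefore give each group a quota of about $b$ servers. When a group fills, later pieces go to two new groups, each covering half of its time range. There are then about $M/b$ groups of the first kind and about $\log T$ of the second. Balancing $M/b$ against $b\log T$ gives the bound.

### B. The Quota-Tree Algorithm

Fix integers $L\ge0$ and $b\ge1$. Divide the slots $1,2,\dots$ into blocks of length $2^L$. Each block is the root of a binary tree obtained by repeated halving, with single slots as leaves.

A piece of $x$ GPUs has *weight* $x/g$, and a whole server has weight 1. Each node $v$ records the total weight $w(v)$ of all pieces ever assigned to it. It packs them into its own list of bins of size $g$ by First-Fit, and never reuses the space of a finished piece. A bin occupies a server of its own exactly while it contains a running piece.

Define

$$H_0=\lceil T/2^L\rceil+2M/b+(b+2)L.\tag{2}$$

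A further parameter $R\ge0$ is the reserve for prediction errors.

**Algorithm 1: Quota-Tree.** Set $\delta\leftarrow0$. In each slot $t$, append the newly admitted jobs to a queue. While the queue has a head $i$ with $t_i+\delta=t$:

1. Set the predicted last slot $\tilde c_i\leftarrow t+\tilde p_i-1$.
2. On the path from the root to the leaf $\tilde c_i$, let $v$ be the first node with $w(v)<b$. If there is none, let $v$ be the leaf.
3. Tentatively give job $i$ its whole servers and assign its piece, if any, to $v$.
4. If at most $M+H_0+R$ servers are now busy, start the job and remove it from the queue. Otherwise undo Step 3 and set $\delta\leftarrow\delta+1$.

We call an increase of $\delta$ a *stall*. It postpones all remaining jobs by one slot.

### C. Theoretical Performance Analysis

**Lemma 1.** *For divisible demands, every node $v$ has at most $\lceil w(v)\rceil$ bins.*

See Appendix A for the proof.

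Let $c_i$ be the actual last slot of job $i$. Let $E(t)$ count the started jobs with $\min\{c_i,\tilde c_i\}<t\le\max\{c_i,\tilde c_i\}$. These are the jobs whose status in slot $t$ was predicted wrongly, and $\sum_tE(t)\le\epsilon$.

**Lemma 2.** *Suppose that pieces have weight at most 1 and every node $v$ has at most $\lceil w(v)\rceil$ bins. At any moment of slot $t$, let $W$ be the total weight of the running jobs, including a tentatively placed one. If $W\le M$, then at most $W+H_0+3E(t)$ servers are busy.*

See Appendix B for the proof.

**Lemma 3.** *For divisible demands and $R=3\epsilon/(\Delta+1)$, Algorithm 1 stalls at most $\Delta$ times.*

See Appendix C for the proof.

**Theorem 1 (Upper bound).** *For divisible demands, there is a deterministic mapper with excess*

$$O\Big(\min\Big\{M,\;\Phi(M,T)+\frac{\epsilon}{\Delta+1}\Big\}\Big).$$

*Proof.* Excess $3M$ is achievable without predictions or waiting. Give each piece of weight above $1/2$ its own server. These servers and the whole servers number at most $2M$. Place the other pieces by First-Fit, with reuse of space, on a separate list of servers. The $k$-th server of this list is used only if the preceding ones are more than half full, so $k\le2M$.

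It remains to treat $\Phi=\Phi(M,T)<M$. By Lemma 3, Algorithm 1 is a valid mapper with excess at most $H_0+3\epsilon/(\Delta+1)$. If $\Phi=T$, take $L=0$ and $b=2M$, which gives $H_0=T+1$. Otherwise $\Phi=\sqrt{M\Lambda}$, where $\Lambda=\log_2(2+T/\sqrt M)\le M$. Take $L=\lceil\Lambda\rceil$ and $b=\lceil\sqrt{2M/L}\rceil$. Then (2) gives

$$H_0\le\lceil\sqrt M\rceil+2\sqrt{2ML}+3L=O(\Phi).\qquad\blacksquare$$

The next result drops divisibility. A job may now consist of any collection of pieces of at most $g$ GPUs, such as the stages of a pipeline. Each piece must lie on one server, and any pieces may share a server.

**Theorem 2 (Arbitrary pieces).** *Suppose that in each slot the active pieces could be packed on $M$ servers. With exact predictions and no waiting, a deterministic mapper uses at most $1.7M+O(\Phi(M,T))$ servers.*

*Proof.* Treat each piece as a job, and measure its size $x$ as a fraction of a server. For $j\in[5]$, a piece with $1/(j+1)<x\le1/j$ has class $j$ and weight $1/j$. A piece with $x\le1/6$ has class 6 and weight $6x/5$.

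Pieces that fit on one server weigh at most $1.7$ in total. Without a class-1 piece, they weigh at most $3/2$. With pieces of classes 1 and 2, they weigh at most $1+\frac12+\frac65\cdot\frac16=1.7$. With class 1 but not class 2, they weigh at most $1+\frac43\cdot\frac12$. The running weight is therefore always at most $1.7M$.

Run a separate copy of Algorithm 1 for each class, with $2M$ in place of $M$ and with the test in Step 4 omitted. Within a class, every bin of a node except its last has weight at least 1, so Lemma 2 applies. Summing over the classes gives at most $1.7M+6H_0$ busy servers.

If $\Phi(M,T)<M$, the parameters chosen in Theorem 1 still give $H_0=O(\Phi(M,T))$. Otherwise use the $4M$-server rule from that proof, which does not need divisibility. ∎

## V. Performance Limits

We first bound the cost of the horizon and the cost of errors separately, with $\Delta=0$. We then add waiting.

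### A. Exact Predictions

Fix positive integers $S$ and $q$ with

$$Sq^2\le M,\qquad 4q3^S\le T,\tag{3}$$

and let $h=\lfloor g/2\rfloor$. We build a random pooled schedule in which all random choices are independent.

**1) A hidden slot.** Let $I_1$ be the last $q3^S$ slots of $[T]$. For $s\in[S]$, let $I_{s+1}$ be the first, middle or last third of $I_s$, chosen uniformly. Choose $\theta$ uniformly in $I_{S+1}$.

**2) Single-GPU jobs.** There are $S$ stages. Stage $s$ has $K_s$ rounds, where $K_s$ is uniform in $[q]$. The rounds take place in consecutive slots, starting from slot 1.

Each round admits $q$ *batches* of $h$ single-GPU jobs. The jobs of a batch have the same last slot. In stage $s$, the $q$ last slots of a round lie in the middle third of $I_s$, starting at its first slot and spaced $3^{S-s}$ apart.

**3) Single-server jobs.** Call a single-GPU job a *survivor* if its last slot is at least $\theta$. Let $A$ be the number of survivors. In slot $\theta$, admit $M-\lceil A/g\rceil$ jobs of demand $g$ and duration 1.

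All rounds end by slot $Sq\le T/4$, before any job finishes. They admit at most $Sq^2h\le Mg$ jobs, so (1) holds. An offline mapper needs only $M$ servers, because it can put all survivors on $\lceil A/g\rceil$ of them.

**Lemma 4.** *With exact predictions and $\Delta=0$, every randomized mapper has expected excess at least $Sq/144-1$ on this distribution.*

See Appendix D for the proof.

The single-server jobs could instead have duration $T$. This only doubles the horizon and puts all durations in $[T/2,T]$. The factor $\log T$ in our bounds therefore cannot be replaced by a function of the duration ratio $\mu$.

### B. Prediction Errors and Waiting

**Lemma 5.** *Let $\Delta=0$, $T\ge2$ and $k=\min\{\lfloor\epsilon\rfloor,\lceil M/2\rceil\}$. Every randomized mapper has expected excess at least $k/4-1$ on some pooled schedule that has demands in $\{1,g\}$ and fits on $M$ servers offline.*

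See Appendix E for the proof. The same instances show that a mapper that ignores predictions and does not wait has expected excess at least $M/8-1$.

For $D=\Delta+1$, the *stretch* of an instance replaces each triple $(t_i,p_i,\tilde p_i)$ by $((t_i-1)D+1,\,Dp_i,\,D\tilde p_i)$.

**Lemma 6.** *For every mapper $\mathcal A$ with parameters $(M,T,\epsilon,\Delta)$, there is a mapper with parameters $(M,\lfloor T/D\rfloor,\epsilon/D,0)$ whose expected excess on any instance is at most that of $\mathcal A$ on its stretch.*

See Appendix F for the proof.

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For all $g\ge2$, $M\ge1$, $\epsilon\ge0$ and $T\ge2(\Delta+1)$, every randomized mapper has expected excess at least*

$$c\,\min\Big\{M,\;\Phi\Big(M,\Big\lfloor\frac{T}{\Delta+1}\Big\rfloor\Big)+\frac{\epsilon}{\Delta+1}\Big\}-2$$

*on some pooled schedule that has demands in $\{1,g\}$ and fits on $M$ servers offline without waiting.*

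*Proof.* Stretching preserves demands and offline feasibility. By Lemma 6, we may therefore assume $\Delta=0$. Write $\Phi=\Phi(M,T)$. For $T\ge12$, we choose $S$ and $q$ satisfying (3) with $Sq\ge\Phi/24$.

If $12\le T\le12\sqrt M$, take $S=1$ and $q=\lfloor T/12\rfloor\ge T/24$.

If $x=T/\sqrt M>12$, let $\ell=\lfloor\log_3(x/4)\rfloor\ge1$. Take $S=\min\{M,\ell\}$ and $q=\lfloor\sqrt{M/S}\rfloor$, which satisfy (3). Since $2+x<13\cdot3^\ell<64^\ell$, we have $\log_2(2+x)\le6\ell$. Hence $Sq\ge\sqrt{MS}/2\ge\Phi/5$.

By Lemma 4 and averaging, some fixed instance has expected excess at least $\Phi/3456-1$. For $T<12$ this quantity is negative, and $M$ simultaneous jobs of demand $g$ suffice.

Lemma 5 gives an instance with expected excess at least $\min\{M,\epsilon\}/8-2$. The larger of the two bounds is at least their average, which proves the theorem. ∎

**Corollary 1.** *Let $T\ge2$. Without waiting,*

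$$1+H(M,T,\epsilon,0)=\Theta\big(\min\{M,\;\Phi(M,T)+\epsilon\}\big).$$

*Whenever $T\ge M(\Delta+1)^2$,*

$$1+H(M,T,\epsilon,\Delta)=\Theta\Big(\min\Big\{M,\;\sqrt{M\log T}+\frac{\epsilon}{\Delta+1}\Big\}\Big).$$

*Proof.* Since $H\ge0$ and $\Phi\ge1$, the first claim follows from Theorems 1 and 3.

For the second, $T'=\lfloor T/(\Delta+1)\rfloor$ is at least $\max\{2,M,\sqrt{MT}/2\}$. Thus $2+T'/\sqrt M\ge2+\sqrt T/2\ge2T^{1/4}$. Both $\Phi(M,T')$ and $\Phi(M,T)$ are then $\Theta(\min\{M,\sqrt{M\log T}\})$, so the two theorems match. ∎

## VI. Discussions

▷ **Consequence for A-SRPT.** Assume exact predictions, divisible demands, integer release times, and integer durations of at most $T$. Take a cluster of $M+\lfloor H_0\rfloor$ servers with $G$ GPUs in total, and let the largest demand be $g^{\max}<Mg$.

Let $\tilde C_i$ be the completion time of job $i$ on the virtual machine of [1], where its length is $g_ip_i/G$. Queue the jobs in this order at times $\lfloor\tilde C_i\rfloor$. This is possible online because releases are integral. Admit the head of the queue whenever it fits in a pool of $Mg$ GPUs, and map it with Quota-Tree. The proofs of Lemmas 2 and 3 use $T$ only as a bound on predicted durations, so the mapper never stalls.

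The argument of [1], [2] now applies with no fragmentation loss. While job $i$ is queued, earlier jobs occupy more than $Mg-g^{\max}$ GPUs, and their total work is at most $G\tilde C_i$. Its completion time therefore satisfies

$$C_i\le\Big(1+\frac{G}{Mg-g^{\max}}\Big)\tilde C_i+p_i .$$

Let $\sigma=\max_i\tilde\alpha_i^{\min}/\alpha_i^{\min}\le\rho$, where $\alpha_i^{\min}$ is the best per-iteration time over all placements. Slowing an optimal schedule by $\sigma$ shows that $\sum_i\tilde C_i$ and $\sum_ip_i$ are each at most $\sigma$ times the optimum. The competitive ratio is thus at most $\sigma(2+G/(Mg-g^{\max}))$. With the parameters of Theorem 1, this is $(3+o(1))\sigma$ when $\log T=o(M)$ and $g^{\max}=o(G)$.

▷ **Splitting a piece.** Suppose demands are arbitrary but a job's piece may lie on two servers. Each node can then fill its bins consecutively, so the conclusion of Lemma 1 holds. An overdue piece keeps at most two bins busy, which the term $3E(t)$ in Lemma 2 already covers. The hard instances have only single-GPU pieces. Corollary 1 therefore holds in this variant too.

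▷ **Limitations.** Our lower bounds concern reproducing a pooled schedule. They do not bound the completion-time ratio of a scheduler that chooses its own admissions. The constants are not optimized: (2) gives a reserve of about 10% for $M=10^4$ and $T=10^5$, but one comparable to $M$ for a few hundred servers. For $\Delta\ge1$ and $T<M(\Delta+1)^2$, Theorems 1 and 3 need not match. We also do not claim that the factor $1.7$ is optimal.

## VII. Conclusion

We studied how many spare servers an online mapper needs to give every admitted job a consolidated placement. For divisible demands, exact predictions and $T\ge M$, the answer is $\Theta(\min\{M,\sqrt{M\log T}\})$, compared with $\Theta(M)$ when durations are ignored. Randomization does not change this order, and neither does waiting for up to $\sqrt{T/M}-1$ slots. In that range, the dependence on the total prediction error is also tight up to constant factors.

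## Appendix A: Proof of Lemma 1

Let $f_1,\dots,f_k$ be the numbers of unassigned GPUs in the bins of $v$, in order. We claim the following whenever $d$ is a piece size or equals $g$: if $f_1,\dots,f_j$ are all less than $d$, then so is their sum.

We use induction on $j$. The case $j=0$ is trivial, and the case $f_j=0$ follows from the induction hypothesis. Otherwise, let $e$ be the smallest piece size in bin $j$. By divisibility, $f_j$ is a positive multiple of $e$. Thus $e<d$, so $e$ divides $d$ and $f_j\le d-e$. The piece of size $e$ fitted in no earlier bin, so $f_1,\dots,f_{j-1}<e$. By induction their sum is less than $e$, which proves the claim.

Every bin has received a piece, so the claim applies with $d=g$ and $j=k$. It gives $kg-w(v)g<g$, and hence $k\le\lceil w(v)\rceil$. ∎

## Appendix B: Proof of Lemma 2

Write $E(t)=E^++E^-$. Here $E^+$ counts the overdue jobs, with $\tilde c_i<t\le c_i$, and $E^-$ counts the jobs that finished early, with $c_i<t\le\tilde c_i$.

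Let $F$ be the number of whole servers in use. Let $P$ be the total weight of assigned pieces with $\tilde c_i\ge t$. Each such piece is running or finished early, so

$$F+P\le W+E^-.\tag{4}$$

We divide the nodes into three kinds.

*Past nodes* contain only slots before $t$. Their running pieces are overdue, so they have at most $E^+$ busy bins in total.

*Current nodes* contain both $t-1$ and $t$. They are not leaves, so there are at most $L$ of them, and each has weight less than $b+1$. They have at most $(b+1)L$ bins in total.

*Future nodes* contain only slots from $t$ onwards. If $n$ of them have positive weight, they have at most $P+n$ bins in total. Each of these $n$ nodes falls under one of the following cases.

- It is a root. It contains some $\tilde c_i\le t+T-1$, so it begins in $[t,t+T-1]$. There are at most $\lceil T/2^L\rceil$ such roots.
- Its parent is current. A current node has at most one future child, which gives at most $L$ nodes.
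- Its parent is a future node. That parent has weight at least $b$, since a piece was sent past it. This gives at most $2P/b$ nodes.

The number of busy servers is therefore at most

$$F+P+E^++(b+2)L+\lceil T/2^L\rceil+2P/b .$$

By (4), $W\le M$ and $b\ge1$, this is at most $W+H_0+E^++3E^-$. ∎

## Appendix C: Proof of Lemma 3

Suppose job $i$ is tried in slot $t=t_i+\delta$. A running job $j$ has $t_j\le t_i$ and was started in slot $t_j+\delta_j$ for some $\delta_j\le\delta$. Since it is still running, $t_j+\delta_j+p_j-1\ge t_i+\delta$. Hence $j$ is active in slot $t_i$ of the pooled schedule. By (1), the running jobs together with $i$ have weight at most $M$.

By Lemmas 1 and 2, a stall in slot $t$ therefore implies $E(t)>R/3=\epsilon/(\Delta+1)$. The tentatively placed job does not contribute to $E(t)$, since its actual and predicted last slots would both be at least $t$. Each slot has at most one stall. So $\Delta+1$ stalls would give $\sum_tE(t)>\epsilon$, which is impossible. ∎

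## Appendix D: Proof of Lemma 4

No job finishes during the rounds, so each GPU receives at most one single-GPU job. Call a GPU *live* if it holds a survivor. A *pair* is an unordered pair of GPUs on the same server. It is *split* if exactly one of its GPUs is live. Let $X$ be the number of split pairs.

**Step 1: Split pairs force excess.** A server with $a\ge1$ live GPUs has $a(g-a)$ split pairs, and

$$1\ge\frac ag+\frac{a(g-a)}{g(g-1)} .$$

Summing over these servers shows that there are at least $A/g+X/(g(g-1))$ of them. None can host one of the $M-\lceil A/g\rceil$ jobs admitted in slot $\theta$. Thus

$$\text{excess}\ge\frac{X}{g(g-1)}-1.\tag{5}$$

**Step 2: Many pairs are exposed.** A pair is *opened* in the first round in which at least one of its GPUs receives a job. It is *exposed* in that round unless both GPUs receive jobs of the same batch. Let $Y$ be the number of exposed pairs and $N$ the number of single-GPU jobs.

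The GPU of each job lies in at least $g-h$ exposed pairs, so $Y\ge N(g-h)/2$. Also $\mathbb E[N]=Sqh(q+1)/2$ and $h(g-h)\ge g(g-1)/4$. Therefore

$$\mathbb E[Y]\ge\frac{Sq^2\,g(g-1)}{16}.\tag{6}$$

**Step 3: An exposed pair is split with probability at least $1/(9q)$.** Fix $s\in[S]$ and $k\in[q]$. Condition on the mapper's random bits, on $I_1,\dots,I_s$, on $K_1,\dots,K_{s-1}$, and on the event $K_s\ge k$. This determines all placements through round $k$ of stage $s$. It leaves $\theta$ uniform on $I_s$, which has $q3^{S-s+1}$ slots. Consider a pair exposed in this round.

*Case 1: both GPUs received jobs.* The jobs belong to different batches of the round. Their last slots $c<c'$ lie in $I_s$ and differ by at least $3^{S-s}$. The pair is split if $c<\theta\le c'$, which has probability at least $1/(3q)$.

*Case 2: only one GPU received a job.* Let $B$ be the event that $K_s=k$ and $I_{s+1}$ is the first third of $I_s$. Its probability is $\frac1{3(q-k+1)}\ge\frac1{3q}$. On $B$ the job is a survivor, since its last slot lies in the middle third of $I_s$.

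Given $B$, the other GPU can become live only by receiving a job in some stage $s'>s$. These events are disjoint for different $s'$. The event for $s'$ is determined by the mapper's bits, $I_1,\dots,I_{s'}$ and $K_1,\dots,K_{s'}$. Given these, $I_{s'+1}$ is the last third of $I_{s'}$ with probability $1/3$, and then no job of stage $s'$ survives. So, given $B$, the other GPU is live with probability at most $2/3$. The pair is therefore split with probability at least $1/(9q)$.

Each pair is exposed in at most one round. Summing over $s$ and $k$ gives $\mathbb E[X]\ge\mathbb E[Y]/(9q)$. With (5) and (6), the expected excess is at least $Sq/144-1$. ∎

## Appendix E: Proof of Lemma 5

In slot 1, admit $Mg$ single-GPU jobs, all with predicted duration 1. A uniformly random set of $k$ of them have duration 2, and the rest have duration 1. In slot 2, admit $M-\lceil k/g\rceil$ correctly predicted jobs of demand $g$ and duration 1. The total error is $k\le\epsilon$. An offline mapper packs the $k$ longer jobs together and uses $M$ servers.

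The online placement in slot 1 is independent of the random set. Two randomly chosen distinct jobs share a server with probability at most $(g-1)/(Mg-1)\le1/M$. The number of servers holding a longer job is at least $k$ minus the number of pairs of longer jobs that share a server. Its expectation is at least $k-\binom k2/M\ge3k/4$, because $k-1\le M/2$.

The expected excess is thus at least $3k/4-\lceil k/g\rceil\ge k/4-1$. Some fixed choice of the set attains this bound. ∎

## Appendix F: Proof of Lemma 6

Take an instance with horizon $\lfloor T/D\rfloor$ and error at most $\epsilon/D$. Its stretch is a pooled schedule of capacity $M$, with horizon at most $T$ and error at most $\epsilon$.

On the stretch, $\mathcal A$ starts job $i$ between slots $(t_i-1)D+1$ and $t_iD$. The job's last slot then lies between $(t_i+p_i-1)D$ and $(t_i+p_i)D-1$. So it runs in slot $kD$ exactly when $t_i\le k\le t_i+p_i-1$.

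In slot $k$, the new mapper simulates $\mathcal A$ through its decisions in slot $kD$. It gives each job with $t_i=k$ the GPUs that $\mathcal A$ chose for it. The simulation needs the jobs with $t_i\le k$, and the durations of the jobs that finish before slot $kD$. The latter are exactly the jobs with $t_i+p_i-1<k$, so all of this information is available.

The placement in slot $k$ equals that of $\mathcal A$ in slot $kD$. It is therefore feasible, and its peak number of busy servers is no larger. ∎
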